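\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\pb}{\bar\pi}

\title{When Public Segmentation Matches Private Information\\ in Oligopoly with Captive Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Firms sell a homogeneous good to consumers who compare different sets of firms, and a share $\gamma\in(0,1)$ of consumers are captive. Fix the distribution of the number of firms compared, and let the market be symmetric or its composition otherwise unknown. I ask when public segmentation can produce every equilibrium outcome that private signals can produce. Suppose first that nobody compares more than two firms. A third firm then raises the largest publicly attainable share of monopoly profit from the known duopoly value $\gamma(2-\gamma)$ to its square root, and no private signals do better. A fourth firm is necessary and sufficient for public segmentation to reproduce every attainable distribution of prices paid. If consumers compare up to $K$ firms and the elasticity of demand is increasing, $K^2$ firms suffice to reproduce every attainable pair of consumer and producer surplus, and this order cannot be improved in general. For $K\ge3$, public segmentation approximates every attainable price distribution as firms become numerous, but no fixed number of firms yields all of them exactly.
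\end{abstract}

\section{Introduction}\label{sec:intro}

A platform that holds data on shoppers can share them in two ways. It can sort shoppers into segments and show every seller the same label, or it can send each seller a confidential signal. The second arrangement looks much more powerful, since it lets the platform correlate sellers' prices while leaving each seller unsure what the others know. A regulator might therefore hope to limit the harm from data by requiring that all sellers be told the same thing. This paper asks which outcomes that requirement rules out in a market with captive consumers.

With two firms it rules out a great deal. Let $\gamma$ be the share of consumers who are captive, and measure profit as a share of monopoly profit. \citet{bbm2020} and \citet{albrecht2020} find the public segmentation that is best for a duopoly. It yields $\gamma(2-\gamma)$. \citet{bbm2021} allow private signals and obtain $\sqrt{\gamma(2-\gamma)}$. With one consumer in five captive, the two numbers are $0.36$ and $0.60$.

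The welfare analysis of public segmentation has also concentrated on duopoly. \citet{armstrong2019} compare uniform pricing with discrimination against captives, and \citet{csz2026} find the best and worst segmentations of a given market. \citet{tekdir2026} lets the composition of the market vary, describes all the resulting pairs of consumer and producer surplus, and names more than two firms as a next step. These analyses start from an explicit equilibrium for every possible segment. With many firms, a segment is an arbitrary distribution over sets of firms, and no general formula for its equilibria is known.

I work with any number $n$ of firms. As in \citet{bbm2021}, I fix the distribution of the \emph{count}, the number of firms a consumer compares, and I write $K$ for the largest count. As in \citet{tekdir2026}, the composition is otherwise unknown. This is equivalent to fixing the symmetric market with the given counts. An outcome is attainable if it arises in some equilibrium.

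\paragraph{Results} With enough firms, requiring information to be public rules out no welfare outcome. If the elasticity of demand is increasing and $n\ge K^2$, public segmentation attains every pair of consumer and producer surplus that any information structure attains (Theorem~\ref{thm:welfare}). The proof constructs a segmentation for each pair, including the best for firms and the best for consumers.

Some count distributions require $K(K+1)/2$ firms, so the order $K^2$ is right. When $K=2$ the thresholds are exact for every $\gamma\in(0,1)$: it takes three firms to reach the highest profit and four to reach every welfare outcome (Theorem~\ref{thm:number}).

The strongest form of the question concerns the whole distribution of prices paid, and it has a complete answer (Theorem~\ref{thm:dist}). Public segmentation produces all the distributions that private signals produce if and only if $K=2$ and $n\ge4$. When $K\ge3$ some distributions are missed for every $n$, although each is approached as $n$ grows.

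\paragraph{Mechanism} Consider three firms and the following segment. A fifth of the consumers are captive to firm~1, a fifth compare firms 1 and~2, a fifth compare firms 1 and~3, and the rest compare firms 2 and~3. If firm~1 charges the monopoly price, the consumers it shares with its rivals become, in effect, their captives. Firms 2 and~3 then randomize as in a symmetric duopoly and earn $0.2$ each. They price just low enough that firm~1 gains nothing by competing with them. Industry profit is $0.6$, the bound for private signals. Rotating the three roles gives a public segmentation of the symmetric market.

The general construction arranges firms on a \emph{ladder}. Firms on the same tier compete over one range of prices and are sheltered by the more expensive tiers. Private signals let one firm occupy different tiers for different consumers without its rivals knowing which. Within a public segment, different firms can fill the tiers instead. This is why the number of firms matters.

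\paragraph{Outline} Section~\ref{sec:model} sets up the model and derives restrictions that hold in every equilibrium. Section~\ref{sec:welfare} builds ladders and proves the welfare equivalence. Section~\ref{sec:number} studies how many firms are needed, Section~\ref{sec:example} works through the case $K=2$, and Section~\ref{sec:conclusion} concludes. Proofs not given in the text are in the Appendix.

\subsection{Related Literature}

The pricing game is that of \citet{varian1980}, \citet{burdett1983}, and \citet{narasimhan1988}, with the general consideration sets of \citet{armstrong2022}. \citet{babaioff2013} and \citet{hs2026} study its equilibria when consumers compare at most two firms. Describing prices by the profit they earn follows \citet{armstrong2019}, and asking for all the welfare outcomes of segmentation follows \citet{bbm2015}.

The closest paper is \citet{bbm2021}, which derives the stochastically highest distribution of prices for a given count distribution and attains it with private signals. I borrow two ideas from it. Inequality~\eqref{eq:cut} below is their uniform price cut, and the profit bound \eqref{eq:pibar} is theirs. The ladder that attains this bound adapts their extremal information structure, with publicly identified firms taking the place of private signal realizations. My contribution is to show how far public segmentation can go, over all welfare outcomes and all price distributions, and how many firms it needs. The negative part of Theorem~\ref{thm:dist} uses semialgebraic geometry, a tool familiar in game theory from \citet{blume1994}.

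\section{Model}\label{sec:model}

\subsection{Consumers, Firms, and Offers}

There are $n$ firms with zero marginal cost and a unit mass of consumers with a common demand curve $D(p)$. Each consumer receives a price quote from every firm in her \emph{consideration set} $S\ne\emptyset$ and buys from the cheapest. Ties are split equally. A \emph{market} is a distribution $q$ over consideration sets. It is \emph{symmetric} if $q(S)$ depends only on the count $|S|$.

Fix the distribution $\mu$ of the count. Consumers with count one are \emph{captive} and the others are \emph{contested}. Let $\gamma=\mu_1\in(0,1)$. Let $K\le n$ be the largest count with positive probability, and let $d$ be the number of counts with positive probability, so that $2\le d\le K$.

\begin{assumption}\label{ass:elas}
$D$ is twice differentiable and strictly decreasing where positive, and its elasticity $-pD'(p)/D(p)$ is strictly increasing and equals one at some price $p^*$.
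\end{assumption}

Firms choose prices in $[0,p^*]$. Normalize $p^*D(p^*)=1$ and identify a price $p$ with the \emph{offer} $x=pD(p)\in[0,1]$, which is strictly increasing in $p$. Let $v(x)$ be the surplus of a consumer who accepts offer $x$. Under Assumption~\ref{ass:elas}, $v$ is continuous, strictly decreasing, and strictly concave \citep{armstrong2019}.

Let $T$ be the offer that a random consumer pays and $G$ its distribution. Industry profit is $\pi=\E T$ and consumer surplus is $\E_Gv$. The game in offers does not depend on $D$, so all statements about $G$ and $\pi$ also hold with unit demand. I write $\E[X;A]$ for $\E[X\mathbf 1_A]$.

\subsection{Information and the Question}

An \emph{information structure} draws one signal for each firm, from a joint distribution on standard Borel spaces that may depend on $S$. Each firm observes its own signal and chooses an offer, possibly at random. Equilibrium means Bayes Nash equilibrium. A \emph{public segmentation} is an information structure in which all firms observe the same signal, which may take infinitely many values. The distribution of $S$ given this signal is a \emph{segment}. In almost every segment the firms play a Nash equilibrium, so their offers are independent of one another and of $S$.

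Let $\G$ be the set of distributions $G$ that arise in some equilibrium of some information structure, in some market with count distribution $\mu$ and any number of firms. Let $\G_n\subseteq\G$ contain those that arise from public segmentation with $n$ firms. Let $\W$ and $\W_n$ be the corresponding sets of pairs $(\E_Gv,\pi)$. All four sets are convex, since one can announce which of two constructions is in use. Also $\G_n\subseteq\G_{n+1}$, since one can add a firm that nobody considers. The question is when $\W_n=\W$ and when $\G_n=\G$.

\begin{lemma}[symmetric markets]\label{lem:sym}
In the symmetric $n$-firm market with count distribution $\mu$, the distributions attainable by public segmentation are exactly $\G_n$, and those attainable by arbitrary information structures are exactly $\G$.
\end{lemma}

\begin{proof}
Given a public segmentation of any $n$-firm market, relabel the firms by a uniformly random and publicly announced permutation. This preserves $G$ and makes the overall market symmetric.

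Given an equilibrium of any information structure in any market, draw the list of offers that a random consumer receives. Assign these offers to distinct firms chosen uniformly from the $n$ firms, and tell each chosen firm only its own offer. A firm's gain from any rule for changing its offer is $1/n$ times the sum of the original firms' gains from that rule, so it is nonpositive.
\end{proof}

\subsection{Restrictions on Every Equilibrium}

Order consumers from the highest payer to the lowest. For $r\in[0,\pi]$, let $M(r)$ be the smallest mass of consumers who together generate profit $r$, and let $1/u(r)$ be the offer paid by the last of them. Then $M$ is continuous and convex, and $M'=u\ge1$ almost everywhere. The function $u$ determines $G$. On $(0,1]$, $G$ is the image of the measure $u(r)\,dr$ under $r\mapsto1/u(r)$, and the remaining mass is at zero. Define
\[
y(r)=M(r)-\min\{r,\gamma\}.
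\]
For $y\in[0,1-\gamma]$, let $\Lambda(y)$ be the smallest total number of quotes held by a mass $y$ of contested consumers. The minimum takes the lowest counts first. So $\Lambda$ is convex and piecewise linear, $\Lambda(0)=0$, and its slopes are the $d-1$ counts above one.

\begin{lemma}[two deviations]\label{lem:dev}
In every equilibrium, for every firm $i$, offer $x\in(0,1]$, and Borel set $B\subseteq[0,1]$,
\begin{align}
x\Pr(i\in S,\ T\ge x)&\le\E[T;\ i\text{ sells},\ T\ge x],\label{eq:cut}\\
\Pr(S=\{i\},\ T\in B)&\le\E[T;\ i\text{ sells},\ T\in B].\label{eq:raise}
\end{align}
Consequently $\pi\ge\gamma$, and for $0<r<\pi$,
\begin{equation}\label{eq:key}
0\le y(r)\le1-\gamma,\qquad r\,u(r)\ge\min\{r,\gamma\}+\Lambda(y(r)).
\end{equation}
\end{lemma}

\begin{proof}
Firm $i$ could replace all its offers of at least $x$ by an offer just below $x$, which gives \eqref{eq:cut}. It could replace all its offers in $B$ by $1$, which gives \eqref{eq:raise}. Summing \eqref{eq:raise} over firms with $B=[0,1]$ gives $\pi\ge\gamma$.

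Take the group of the $M(r)$ highest payers, breaking ties at $x=1/u(r)$ by an independent lottery. Summing \eqref{eq:cut} over firms gives $x\,\E[|S|;T\ge x]\le\E[T;T\ge x]$. Removing consumers who pay exactly $x$ lowers the left side by at least as much as the right side. So the group holds at most $r\,u(r)$ quotes.

By \eqref{eq:raise}, the group contains a mass $c\le\min\{r,\gamma\}$ of captives. Hence $0\le y(r)\le M(r)-c\le1-\gamma$. The group holds at least $c+\Lambda(M(r)-c)$ quotes. This expression is strictly decreasing in $c$, because the slopes of $\Lambda$ are at least two, and \eqref{eq:key} follows.
\end{proof}

The proof also identifies the \emph{equality case}. Suppose the consumers who pay at least $x$ generate profit $r\ge\gamma$, and $r/x=\gamma+\Lambda(y(r))$. Then \eqref{eq:cut} binds at $x$ for every firm, and these consumers consist of all the captives together with the contested consumers who have the lowest counts.

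The next restriction is used only in Section~\ref{sec:number}. Like \eqref{eq:cut} and \eqref{eq:raise}, it holds in any market, and therefore within each segment.

\begin{lemma}[concavity]\label{lem:concave}
In every equilibrium, $R(z)=\E[T;T\ge1/z]$ is continuous and concave on $[1,\infty)$. Hence, if $\pi>0$, the function $u$ is continuous and convex on $[0,\pi)$, with $u(0)=1$.
\end{lemma}

\section{Welfare under Public Segmentation}\label{sec:welfare}

\subsection{Two Bounds}

The extreme distributions are those for which \eqref{eq:key} binds everywhere. Since $y'=u-\mathbf 1\{r<\gamma\}$, this means
\begin{equation}\label{eq:ode}
r\,y'(r)=\Lambda(y(r))+\gamma\,\mathbf 1\{r>\gamma\}.
\end{equation}
For $a\in[0,1-\gamma]$, let $y_a$ solve \eqref{eq:ode} with $y_a(\gamma)=a$. It tends to zero as $r\downarrow0$, and it reaches $1-\gamma$ when $r$ equals
\[
\pi(a)=\gamma\exp\int_a^{1-\gamma}\frac{dy}{\gamma+\Lambda(y)}.
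\]
As $a$ rises from $0$ to $1-\gamma$, $\pi(a)$ falls continuously and strictly from $\pb$ to $\gamma$, where
\begin{equation}\label{eq:pibar}
\pb=\gamma\prod_{k=2}^K\Bigl(\frac{N_k}{N_{k-1}}\Bigr)^{1/k},\qquad N_k=\sum_{j\le k}j\mu_j .
\end{equation}
For $K=2$ this is $\pb=\sqrt{\gamma(2-\gamma)}$.

For each $\pi\in[\gamma,\pb]$, define two distributions with mean $\pi$. The distribution $H_\pi$ has $y=y_a$, where $\pi(a)=\pi$. The distribution $L_\pi$ has $y=y_0$ on $[0,\pi]$, with the remaining consumers paying zero. The two coincide at $\pi=\pb$.

\begin{lemma}[bounds]\label{lem:bounds}
If $G\in\G$ has mean $\pi$, then $\gamma\le\pi\le\pb$, $G$ is a mean-preserving spread of $H_\pi$, and $L_\pi$ is a mean-preserving spread of $G$.
\end{lemma}

These distributions have a simple form. Cut $[0,\pi]$ at $\gamma$ and at the points where $y$ crosses a kink of $\Lambda$. This gives at most $d$ intervals $[r_{j-1},r_j]$. If $\Lambda$ has slope $k_j$ on the $j$th interval, differentiating \eqref{eq:ode} gives $ry''=(k_j-1)y'$. Hence
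\begin{equation}\label{eq:power}
u(r)=e_j+b_j\,r^{k_j-1}\qquad\text{on }[r_{j-1},r_j],
\end{equation}
where $e_j=1$ below $\gamma$ and $e_j=0$ above it. The counts $k_j\ge2$ are nondecreasing. The function $u$ is continuous, because \eqref{eq:key} binds. Each $b_j$ is positive, except that $b_1=0$ when $a=0$.

\subsection{Ladders}

A \emph{ladder} consists of breakpoints $0=r_0<\dots<r_J$ and a continuous function $u$ on $[0,r_J]$ with $u(0)=1$. The function is strictly increasing, except that it may be constant on all of $[0,r_1]$. Call $[r_{j-1},r_j]$ \emph{tier} $j$, and write $p_j=r_j-r_{j-1}$ and $u_j=u(r_j)$. Each tier has its own group of firms, $K$ of them unless stated otherwise. Under the \emph{ladder strategies}, each firm independently draws a \emph{rank} $r$ uniformly from its tier and offers $1/u(r)$.

A \emph{population} is a finite measure $q$ on consideration sets. Dividing it by its mass gives a segment. For a population that treats the firms within each tier symmetrically, define
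\[
V_j(r)=\sum_{i\text{ in tier }j}\ \sum_{S\ni i}q(S)\,\Pr\bigl(\text{all firms in }S\setminus\{i\}\text{ have rank at most }r\bigr).
\]
This is the number of consumers that a tier-$j$ firm wins at rank $r$, multiplied by the number of firms in the tier.

\begin{lemma}[verification]\label{lem:verify}
Suppose the firms of tier~$1$ have $p_1$ captives in total, and $V_j(r)\le p_ju(r)$ for all $j$ and $r$, with equality when $r$ is in tier $j$. Then the ladder strategies are an equilibrium, and the measure of offers paid is the image of $u(r)\,dr$ under $r\mapsto1/u(r)$.
\end{lemma}

\begin{proof}
Multiply each firm's sales and profit by the number of firms in its tier. Given an offer $x\ge1/u_J$, let $r$ be the largest rank with $u(r)=1/x$. A tier-$j$ firm that offers $x$ sells at most $V_j(r)$, even if it wins all ties, so it earns at most $p_j$. An offer below $1/u_J$ sells at most $V_j(r_J)$ and also earns at most $p_j$.

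On a tier where $u$ is strictly increasing, almost every rank has no ties and earns exactly $p_j$. On a constant first tier, the captives provide $p_j$. So the strategies are best responses. The ranks of tier $j$ have density $1/p_j$, so ranks in $dr$ generate profit $dr$ and sales $u(r)\,dr$.
\end{proof}

\begin{lemma}[power ladders]\label{lem:power}
Let a ladder satisfy \eqref{eq:power}, with $e_j\in\{0,1\}$ nonincreasing and $k_j\in\{2,\dots,K\}$ nondecreasing. Then Lemma~\ref{lem:verify} applies to a population that contains, for each $j$, a mass $e_jp_j$ of captives and a mass $\int_{r_{j-1}}^{r_j}(u-e_j)\,dr$ of consumers with count $k_j$.
\end{lemma}

\begin{proof}
Divide the $e_jp_j$ captives equally among the firms of tier $j$. Spread the contested consumers of tier $j$ over the region
\[
[0,r_j]^{k_j}\setminus[0,r_{j-1}]^{k_j}
\]
with constant density $b_j/k_j$. This gives the stated mass. A consumer located at a point of the region considers, from each tier, as many distinct firms as the point has coordinates in that tier. These firms are chosen uniformly at random.

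Given the tiers in which they lie, the coordinates are independent and uniform, and so are the ranks of the chosen firms. We may therefore treat the coordinates as the ranks. Integrating one coordinate over tier $j$ and the others over $[0,r]$ gives
\[
\frac{V_j(r)}{p_j}=e_j+b_j\min\{r,r_j\}^{k_j-1}+\sum_{l>j}b_l\Bigl(\min\{r,r_l\}^{k_l-1}-r_{l-1}^{k_l-1}\Bigr)^+ .
\]
For $r\ge r_{j-1}$, the right side telescopes to $u(r)$, by continuity of $u$. For $r<r_{j-1}$, it equals $e_j+b_jr^{k_j-1}$. On any tier $l<j$,
\[
\frac{u(r)-e_j}{r^{k_j-1}}=(e_l-e_j)\,r^{1-k_j}+b_l\,r^{k_l-k_j}
\]
is nonincreasing in $r$. This ratio is continuous and equals $b_j$ at $r_{j-1}$, so it is at least $b_j$ at all smaller ranks. Thus $V_j(r)\le p_ju(r)$ there as well.
\end{proof}

\subsection{Characterization}

\begin{theorem}[welfare equivalence]\label{thm:welfare}
Under Assumption~\ref{ass:elas}, if $n\ge dK$, and in particular if $n\ge K^2$, then
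\[
\W_n=\W=\bigl\{(c,\pi):\ \gamma\le\pi\le\pb,\ \ \E_{L_\pi}v\le c\le\E_{H_\pi}v\bigr\}.
\]
Each point is attained by a public segmentation of the symmetric market with finitely many segments.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bounds} and concavity of $v$, $\W$ is contained in the displayed set.

For $H_\pi$, apply Lemma~\ref{lem:power} to \eqref{eq:power}. There are at most $d$ tiers, so $dK$ firms suffice. The population contains $\gamma$ captives, and tier $j$ contributes $y(r_j)-y(r_{j-1})$ consumers with count $k_j$. Since $y$ runs from $0$ to $1-\gamma$ and $k_j$ is the corresponding slope of $\Lambda$, the count distribution is $\mu$. So $H_\pi\in\G_n$.

For $L_\pi$, the same construction uses all the captives and some of the contested consumers. Put the remaining consumers in a separate segment. All of them are contested, so it is an equilibrium for every firm to offer zero there. So $L_\pi\in\G_n$.

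Mixing the two constructions gives every intermediate value of $c$. The random relabeling in Lemma~\ref{lem:sym} makes the market symmetric and keeps the number of segments finite.
\end{proof}

Call the outcomes of the $H_\pi$ the \emph{upper edge} of $\W$ and those of the $L_\pi$ its \emph{lower edge}. Because $v$ is strictly concave, Lemma~\ref{lem:bounds} implies that no other distribution in $\G$ produces a point on an edge. The segmentations that reach the edges do not depend on demand. On the upper edge, including the point of highest profit, all segments are relabelings of one another. Each of them therefore has the same captive share as the whole market.

\paragraph{Segmentation can help consumers in a symmetric market} The best outcome for consumers is $H_\gamma$, as shown at the end of the proof of Lemma~\ref{lem:bounds}. Without any information, the symmetric equilibrium of the symmetric market also has profit $\gamma$, and it has $u(r)=\gamma^{-1}\sum_kk\mu_k(r/\gamma)^{k-1}$. This has the form \eqref{eq:power} only if $d=2$. So when $d\ge3$ and $n\ge dK$, a public segmentation strictly raises consumer surplus at no cost to firms. In a symmetric duopoly this is impossible \citep[Proposition~4]{armstrong2019}.

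\section{How Many Firms It Takes}\label{sec:number}

\subsection{Reaching the Edges}

Ladders use many firms, and one might expect a better construction to need far fewer. The next result covers all public segmentations and all their equilibria.

\begin{theorem}[the number of firms]\label{thm:number}
Under Assumption~\ref{ass:elas}:
\begin{enumerate}[label=(\roman*)]
\item Suppose every contested consumer compares exactly $K$ firms. Public segmentation attains profit $\pb$ if $n\ge2K-1$, and $\W_n=\W$ if $n\ge2K$. Each condition is also necessary if $K=2$ or if $\gamma<K/(K^K+K-1)$.
\item Suppose $N_k\ge k^kN_{k-1}$ for $k=2,\dots,K$. Then public segmentation attains profit $\pb$ only if $n\ge K(K+1)/2$.
\end{enumerate}
\end{theorem}

The proof shows that tiers are unavoidable. At the outcomes in question, the inequalities of Lemma~\ref{lem:dev} bind in the aggregate, and hence in almost every segment. Consumers with different counts must then pay prices in different ranges. Within a segment, a firm cannot tell these consumers apart, so it must confine itself to one range. It remains to count the firms in each range.

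\subsection{Reaching Every Distribution}

Consumer and producer surplus are only two moments of $G$. A regulator who cares about inequality among consumers, or who does not know the demand curve, needs the whole distribution.

\begin{theorem}[equivalence of price distributions]\label{thm:dist}
For every count distribution with $0<\gamma<1$ and largest count $K$:
\begin{enumerate}[label=(\roman*)]
\item $\G_n=\G$ if and only if $K=2$ and $n\ge4$.
\item Every $G\in\G$ is the weak limit of a sequence $G_n\in\G_n$.
\end{enumerate}
\end{theorem}

When $K=2$, the proof decomposes an arbitrary equilibrium distribution into ladders with at most two tiers, each tier having two firms. For part~(ii), it approximates $u$ by a piecewise linear function and assigns one tier to each piece.

The obstacle when $K\ge3$ is algebraic. Sales in a public segment are polynomials in the firms' independent mixing probabilities. As a result, the prices at which \eqref{eq:cut} binds for every firm determine points on a plane algebraic curve, whose degree is bounded in terms of $n$. Private signals can make \eqref{eq:cut} bind at a set of points that lies on no such curve.

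\section{Pairwise Comparisons}\label{sec:example}

\subsection{The Linear Demand \texorpdfstring{$D(p)=2-p$}{D(p)=2-p}}

Let $K=2$. For $\gamma<\pi\le\pb$, the ladder for $H_\pi$ has tiers $[0,\gamma]$ and $[\gamma,\pi]$. The function $u$ is linear on each, with $u(\gamma)=(\pb/\pi)^2$ and $u(\pi)=(2-\gamma)/\pi$.

Take $\gamma=0.2$, so that $\pb=0.6$. At $\pi=0.6$ the first tier is constant and needs only one firm, which gives the segment in the Introduction. At $\pi=0.3$ the ladder needs four firms. Firms 1 and~2 each have $0.1$ captives and share $0.3$ consumers with each other. Each of the other five pairs of firms shares $0.1$ consumers. Firms 1 and~2 make offers in $[1/4,1]$, and firms 3 and~4 make offers in $[1/6,1/4]$.

For $D(p)=2-p$, $v(x)=1-x/2+\sqrt{1-x}$. On a tier where $u$ has slope $1/h$, $G$ has density $hx^{-3}$. Consumer surplus then follows from the integral of $x^{-3}\sqrt{1-x}$, which is evaluated in \citet[proof of Proposition~1]{tekdir2026}. Table~\ref{tab:ex} reports the results.

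\begin{table}[ht]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
 & Firms used & Profit & Consumer surplus\\
\midrule
No information, $H_{0.2}$ & 2 & 0.20 & 1.791\\
Full information, $L_{0.2}$ & 2 & 0.20 & 1.700\\
Upper edge, $H_{0.3}$ & 4 & 0.30 & 1.679\\
Lower edge, $L_{0.3}$ & 3 & 0.30 & 1.579\\
Highest profit, public duopoly & 2 & 0.36 & 1.596\\
Highest profit overall, $H_{0.6}$ & 3 & 0.60 & 1.255\\
\bottomrule
\end{tabular}
\caption{Public segmentations with $K=2$, $\gamma=0.2$, and $D(p)=2-p$. The count distribution is the same in every row.}
\label{tab:ex}
\end{table}

\subsection{A Given Asymmetric Market}

The highest profit does not require that every pair of firms compete, or that firms have the same size. A firm's \emph{captive-to-reach ratio} is the share of captives among the consumers who consider it.

\begin{proposition}[networks]\label{prop:net}
Let $q$ be a market with $K=2$ in which all firms have the same captive-to-reach ratio, and no firm shares more than half of its contested consumers with a single rival. Then some public segmentation of $q$ yields profit $\sqrt{\gamma(2-\gamma)}$, and no information structure yields more.
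\end{proposition}

The conditions hold, for example, when three or more identical firms are located on a circle and each contested consumer compares two neighbors.

\section{Conclusion}\label{sec:conclusion}

The gap between public and private information in duopoly is a poor guide to markets with more firms. When consumers compare at most two firms and the market is symmetric, a third firm closes the gap in maximal profit, and a fourth closes it for the entire distribution of prices paid. When consumers compare up to $K$ firms, $K^2$ firms close the gap in welfare. In such markets, a rule that all sellers receive the same data does not narrow the range of equilibrium welfare outcomes.

Two questions remain. I have not described $\W_n$ when the number of firms is below these thresholds. Apart from Proposition~\ref{prop:net}, I have also not compared public and private information in a given asymmetric market.

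\section*{Appendix: Proofs}

\subsection*{Proof of Lemma~\ref{lem:concave}}

Fix $1\le\alpha<\beta$, let $B=[1/\beta,1/\alpha)$, and let $Z$ be the number of firms in $S$ whose offers lie in $B$. Each firm could move all its offers in $B$ to just below $1/\beta$. It could also move them to just below $1/\alpha$. Summing the two incentive constraints over firms gives
\[
\E[Z;T\in B]\le\beta\,\E[T;T\in B],\qquad \Pr(Z=1,\ T\in B)\le\alpha\,\E[T;T\in B].
\]
When $T\in B$, we have $Z+\mathbf 1\{Z=1\}\ge2$. Adding the inequalities therefore gives
\[
2\int_{(\alpha,\beta]}z\,dR(z)=2\Pr(T\in B)\le(\alpha+\beta)\bigl(R(\beta)-R(\alpha)\bigr).
\]
After integration by parts, this becomes
\begin{equation}\label{eq:trap}
\frac{R(\alpha)+R(\beta)}2\le\frac1{\beta-\alpha}\int_\alpha^\beta R(z)\,dz .
\end{equation}
The function $R$ is nondecreasing and right-continuous. Letting $\alpha\uparrow\beta$ in \eqref{eq:trap} gives $R(\beta)\le R(\beta-)$, so $R$ is continuous. If $R$ fell strictly below one of its chords, \eqref{eq:trap} would fail on a maximal interval on which it does so. Hence $R$ is concave.

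Finally, $u$ equals one up to $R(1)$ and is the inverse of $R$ on $(R(1),\pi)$. It is therefore continuous and convex. \qed

\subsection*{Proof of Lemma~\ref{lem:bounds}}

By \eqref{eq:key}, the function $y$ of $G$ satisfies \eqref{eq:ode} almost everywhere with $\ge$ in place of equality. Since $\Lambda$ is $K$-Lipschitz, $(y-y_a)'\ge-(K/r)|y-y_a|$ wherever both functions are defined. By Gronwall's inequality, if $y\ge y_a$ at some $r>0$, then the same holds at all larger $r$. The same is true of $y>y_a$.

We have $y\ge0=y_0$ on $[0,\gamma]$, so $y\ge y_0$ on $[0,\min\{\pi,\pb\}]$. If $\pi>\pb$, then $y(\pb)\ge1-\gamma$ and $y$ is strictly increasing beyond $\pb$, which contradicts \eqref{eq:key}. So $\gamma\le\pi\le\pb$. Choose $a$ with $\pi(a)=\pi$. If $y>y_a$ anywhere, then $y(\pi)>y_a(\pi)=1-\gamma$, again a contradiction. Hence $y_0\le y\le y_a$ on $[0,\pi]$.

Let $I_G(m)$ be the profit generated by the mass $m$ of highest payers. It is the inverse of $M$, extended by the constant $\pi$. We have shown that $I_{H_\pi}\le I_G\le I_{L_\pi}$ on $[0,1]$, with equality at $m=1$. This is the quantile characterization of a mean-preserving spread \citep[Section~3.A]{ss2007}.

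The same comparison, using $y(\gamma)\le1-\gamma$, gives $y\le y_{1-\gamma}$ on $[0,\gamma]$. So $I_G\ge I_{H_\gamma}$ for every $G\in\G$, which means that $G$ dominates $H_\gamma$ in the increasing convex order \citep[Section~4.A]{ss2007}. Since $-v$ is increasing and convex, $H_\gamma$ maximizes consumer surplus. \qed

\subsection*{Proof of Theorem~\ref{thm:number}}

\emph{Sufficiency.} In part~(i), $d=2$, so $2K$ firms suffice for $\W_n=\W$ by Theorem~\ref{thm:welfare}. In the ladder for $H_{\pb}$, $b_1=0$, so no consumer considers more than $K-1$ firms of tier~1. That tier needs only $K-1$ firms, and $2K-1$ firms suffice in total.

For necessity, suppose a public segmentation produces $H_\pi$, where either $\pi=\pb$, or $d=2$ and $\gamma<\pi<\pb$. In both cases $r_1=\gamma$ and $k_2<\dots<k_J$. Say that an offer $x$ is in tier~1 if $1/x\le u_1$, and in tier $j\ge2$ if $u_{j-1}<1/x\le u_j$.

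\emph{Step 1: almost every segment copies the aggregate.} Inequalities \eqref{eq:cut} and \eqref{eq:raise} hold within segments. If one of them binds in the aggregate, it binds in almost every segment. By the equality case of Lemma~\ref{lem:dev}, almost every segment therefore has these properties:
\begin{enumerate}[label=(\alph*)]
\item \eqref{eq:cut} binds for every firm and every $x\in[1/u_J,1/u_1]$;
\item all captives buy in tier~1, and \eqref{eq:raise} binds for every firm when $B$ is tier~1;
\item all buyers in tier $j\ge2$ have count $k_j$, and nobody pays less than $1/u_J$.
\end{enumerate}
For (a), use a countable dense set of offers that includes the endpoints, and then left-continuity in $x$. If $\pi<\pb$, then $H_\pi$ has no atom at $1$, so we may also require that nobody pays $1$.

Fix such a segment and let $\tilde R$ be its function $R$. Summing (a) over firms shows that the consumers who pay at least $1/z$ hold $z\tilde R(z)$ quotes. By (c), $d(z\tilde R)=k_jz\,d\tilde R$ on tier $j\ge2$. Since $\tilde R$ is absolutely continuous by Lemma~\ref{lem:concave}, it is proportional to $z^{1/(k_j-1)}$ on that tier. Comparing with \eqref{eq:power} gives $\tilde R(u_j)=\theta r_j$ for all $j\ge1$ and some constant $\theta$. By (c), $\theta>0$.

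\emph{Step 2: each firm stays in one tier.} Ignore firms that nobody in the segment considers. Every other firm earns a positive profit, because it could undercut $1/u_J$. By indifference, it sells with positive probability in each tier in which it makes offers with positive probability. Let $j$ be the first such tier.

If $j=1$, the firm has captives by (b), and they buy only in tier~1. If $j\ge2$, some consumers with count $k_j$ consider the firm, and by (c) they never pay less than $1/u_j$. The firm's offer is independent of $S$. So in both cases almost all its offers lie in tier $j$.

\emph{Step 3: the size of tier $j\ge2$.} Apply (a) at $x=1/u_j$ and sum over the firms of tier $j$. These firms supply $\theta u_jp_j$ quotes to the consumers who buy in tier $j$. The mass of these consumers is
\[
\theta\int_{r_{j-1}}^{r_j}u\,dr=\theta\,\frac{u_jr_j-u_{j-1}r_{j-1}}{k_j}.
\]
This is strictly less than both $\theta u_jp_j$ and $\theta u_jr_j/k_j$. So the average number of tier-$j$ firms that they consider exceeds both $1$ and $k_j(1-r_{j-1}/r_j)$. Tier $j$ therefore has at least two firms, and it has at least $k_j$ firms if $r_j\ge k_jr_{j-1}$.

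\emph{Step 4: the size of tier~1.} Tier~1 has at least one firm, because $\tilde R(u_1)>0$. Now let $d=2$.

If $\pi<\pb$, nobody pays $1$, so the mass of buyers in tier~1 exceeds the profit they generate. By (b), that profit equals the mass of captives. Some contested consumers thus buy in tier~1, and all $K$ firms they consider belong to tier~1.

If $\pi=\pb$, then $u_1=1$, and $\tilde R(z)-\tilde R(1)$ is of exact order $z-1$ as $z\downarrow1$. By indifference, a tier-2 firm with profit $\pi_i>0$ offers at least $1/z$ with probability at most $(\tilde R(z)-\tilde R(1))/\pi_i=O(z-1)$. If every buyer in tier~2 considered two or more tier-2 firms, the mass paying an offer in $[1/z,1)$ would be $O((z-1)^2)$. But this mass is at least $\tilde R(z)-\tilde R(1)$. So some consumers consider one firm of tier~2 and $K-1$ firms of tier~1.

\emph{Step 5: adding up.} By Lemma~\ref{lem:bounds}, profit $\pb$ requires $G=H_{\pb}$. By strict concavity of $v$, $\W_n=\W$ requires $H_\pi\in\G_n$ for every $\pi$.

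In part~(i), Step~3 gives at least $K$ firms in tier~2 if $K=2$ or $\pi\ge K\gamma$. By \eqref{eq:pibar}, the stated bound on $\gamma$ is equivalent to $\pb>K\gamma$. Taking $\pi=\pb$ and using Step~4 gives $n\ge2K-1$. Taking $\pi$ slightly below $\pb$ gives $n\ge2K$.

In part~(ii), the ladder for $H_{\pb}$ has $k_j=j$ and $r_j/r_{j-1}=(N_j/N_{j-1})^{1/j}\ge j$ for $j=2,\dots,K$. So $n\ge1+2+\dots+K$. \qed

\subsection*{Proof of Theorem~\ref{thm:dist}}

The proof uses a second family of ladders.

\begin{lemma}[linear ladders]\label{lem:linear}
Take a ladder with $J$ tiers in which $u$ is convex, $u$ is affine on each tier, and $\gamma$ is a breakpoint. Let $M(r)=\int_0^ru$, and suppose \eqref{eq:key} holds at $r_1,\dots,r_J$. Then the distribution determined by $u$ belongs to $\G_{JK}$.
\end{lemma}

\begin{proof}
Let $\Delta_j=u_j-u_{j-1}$. Allot to tier $j$ a mass of consumers equal to
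\[
M(r_j)-M(r_{j-1})=p_j+\sum_{i<j}p_j\Delta_i+\tfrac12p_j\Delta_j .
\]
If $r_j\le\gamma$, the first term consists of captives. All other allotted consumers are contested, and they are allotted to successive tiers in increasing order of their counts. This is possible because $y(r_J)\le1-\gamma$. Contested consumers who are left over form a separate segment and pay zero.

Each consumer of tier $j$ gets one quote from tier $j$. For each $i<j$, the mass $p_j\Delta_i$ gets a second quote from tier $i$. The mass $\frac12p_j\Delta_j$ gets a second quote from tier $j$. Thus the consumers of tier $j$ hold $p_ju_j$ quotes from their own tier. Call their remaining quotes \emph{spare}. Spare quotes will come from earlier tiers.

For $i<j$, let $X_{ij}$ be the total number of tier-$i$ quotes held by consumers of tier $j$. I claim that the spare quotes can be assigned so that
\begin{equation}\label{eq:cap}
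\sum_{j=i+1}^{l}X_{ij}\le p_i(u_l-u_i)\qquad\text{for all }i<l .
\end{equation}
Before any spare quote is assigned, the slack in \eqref{eq:cap} is $\sum_{j=i+1}^l(p_i\Delta_j-p_j\Delta_i)$. By convexity of $u$, this is nonnegative and nondecreasing in $l$. By \eqref{eq:key}, the number of quotes that the consumers of tiers $1,\dots,l$ need from outside their own tiers is
\[
\min\{r_l,\gamma\}+\Lambda(y(r_l))-\sum_{j\le l}p_ju_j\ \le\ r_lu_l-\sum_{j\le l}p_ju_j=\sum_{i<l}p_i(u_l-u_i).
\]
So for each $l$, the total slack at $l$ covers all the spare quotes of tiers $1,\dots,l$. Assign spare quotes in increasing order of $l$, each time to earlier tiers that still have slack at $l$. Because the initial slack is nondecreasing in $l$, earlier assignments remain feasible. This proves the claim. Finally, give each consumer the required number of distinct firms from each tier, chosen uniformly at random.

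Now check Lemma~\ref{lem:verify}. On its own tier, $V_i(r_{i-1}+\tau p_i)=p_iu_{i-1}+\tau p_i\Delta_i$, which equals $p_iu$. For $l>i$, \eqref{eq:cap} gives
\[
V_i(r_l)=p_iu_i+\sum_{j=i+1}^lX_{ij}\le p_iu_l .
\]
For $0\le l<i$, a tier-$i$ firm at rank $r_l$ can win only consumers of tier $i$ who were not assigned a second quote from a tier after $l$. Hence $V_i(r_l)\le p_i(1+\sum_{h\le l}\Delta_h)=p_iu_l$.

On each tier, $V_i$ is a polynomial with nonnegative coefficients in the distance from the left endpoint, so it is convex there. Since $u$ is affine on each tier, the inequalities at the breakpoints imply $V_i\le p_iu$ everywhere.
\end{proof}

\paragraph{Part (i) when $K=2$} The proof of Theorem~\ref{thm:number} shows that $H_\pi\notin\G_3$ for $\gamma<\pi<\pb$. It remains to show that every $G\in\G$ belongs to $\G_4$.

\emph{Step 1: blocks.} Let $B_1=\delta_1$. For $w>1$, let $B_w$ be the measure with density $x^{-3}/(w-1)$ on $[1/w,1]$. Each $B_w$ has profit one and mass $(w+1)/2$. For $w>1$, its function $R$ is $\min\{1,(z-1)/(w-1)\}$. By Lemma~\ref{lem:concave}, the function $R$ of $G$ is concave, and it is bounded and nondecreasing. Hence
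\[
G=G(\{0\})\,\delta_0+\int_{[1,\infty)}B_w\,\zeta(dw),
\]
where $\zeta(\{1\})=R(1)$ and $\zeta(dw)=-(w-1)\,dR'(w)$ on $(1,\infty)$. The total mass of $\zeta$ is $\pi$.

Lemma~\ref{lem:power} gives two kinds of segment, each with counts at most two and at most four firms.
\begin{itemize}
\item The ladder $u(r)=1+(w-1)r$ on $[0,1]$ produces $B_w$ and uses a mass $1$ of captives.
\item For $1\le w\le w'$, take $u(r)=1+(w-1)r/w$ on $[0,w]$ and $u(r)=r$ on $[w,w']$, omitting the second tier if $w=w'$. This ladder produces $B_w+(w'-1)B_{w'}$ and uses a mass $w$ of captives.
\end{itemize}
The mass at zero is produced by contested consumers alone. Using only the first kind of segment, we obtain $G$ from a public segmentation with captive share $\pi\ge\gamma$. It now suffices to obtain $G$ with a captive share of at most $\gamma$. A mixture of the two segmentations then has captive share exactly $\gamma$, and all its other consumers have count two.

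\emph{Step 2: pairing blocks.} I claim that there are $z\ge1$ and a decomposition $\zeta=\zeta^-+\zeta^+$, with $\zeta^-$ concentrated on $[1,z]$ and $\zeta^+$ on $[z,\infty)\setminus\{1\}$, such that
\begin{equation}\label{eq:balance}
\int d\zeta^-\ \ge\ \int\frac{\zeta^+(dw)}{w-1},\qquad\text{with equality if }z>1 .
\end{equation}
Start with $\zeta^-$ equal to the atom of $\zeta$ at $1$. If the inequality holds, take $z=1$. Otherwise, move mass continuously from $\zeta^+$ to $\zeta^-$ in increasing order of $w$, splitting atoms as needed. Once any mass has moved, the right side is finite, and it falls continuously to zero while the left side rises to $\pi$. By monotone convergence, the inequality still fails when the mass moved is small. So equality is reached at some point.

Couple the measure $\zeta^+(dw')/(w'-1)$ with an equal mass of $\zeta^-(dw)$, for example by the product coupling. Use the second kind of segment for each pair $(w,w')$. Any unmatched part of $\zeta^-$ is at $w=1$, and for it use the first kind. This produces $G$ with captive share $\int w\,d\zeta^-$.

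\emph{Step 3: counting captives.} In the equilibrium that generates $G$, every consumer who is not captive has count two. Summing \eqref{eq:cut} over firms at $x=1/z$ therefore gives $\gamma\ge\E[2-zT;\,T\ge1/z]$. The block $B_w$ contributes $w+1-z$ to the right side if $w\le z$. It contributes $(z-1)/(w-1)$ if $w\ge z$ and $w>1$. By \eqref{eq:balance},
\[
\gamma\ \ge\ \int w\,d\zeta^--(z-1)\Bigl[\int d\zeta^--\int\frac{\zeta^+(dw)}{w-1}\Bigr]=\int w\,d\zeta^- ,
\]
as required.

\paragraph{Part (i) when $K\ge3$} Fix $n$. I construct a distribution in $\G\setminus\G_n$.

\emph{Step 1: an algebraic restriction on segments.} Take any segment $q$ with $n$ firms and any of its equilibria, with profits $\pi_1,\dots,\pi_n$. Call $z\ge1$ \emph{tight} if \eqref{eq:cut} binds at $x=1/z$ for every firm. Define
\[
c(z)=zR(z)-\Pr(T\ge1/z).
\]
I claim that there is an integer $g$, depending only on $n$, such that some nonzero polynomial of degree at most $g$ vanishes at $(z,c(z))$ for all tight $z$.

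Let $Q_i$ be the probability that firm $i$ offers at least $1/z$, and let $\Psi(Q)=\sum_Sq(S)\prod_{i\in S}Q_i$. By independence, $\Pr(T\ge1/z)=\Psi(Q)$ and $\Pr(i\in S,T\ge1/z)=Q_i\,\partial_i\Psi(Q)$. By indifference, the right side of \eqref{eq:cut} is $\pi_iQ_i$. So at a tight $z$,
\[
Q_i\bigl(z\pi_i-\partial_i\Psi(Q)\bigr)=0\qquad\text{for all }i .
\]
It follows that $(\sqrt{Q_1},\dots,\sqrt{Q_n})$ is a critical point of the polynomial
\[
f_z(\xi)=z\sum_i\pi_i\xi_i^2-\Psi(\xi_1^2,\dots,\xi_n^2),\qquad\xi\in\mathbb R^n,
\]
and that its critical value is $c(z)$.

Consider the set of all real $(q,\pi_1,\dots,\pi_n,z,c)$ such that $c$ is a critical value of $f_z$. It is a projection of a real algebraic set. By the Tarski--Seidenberg theorem \citep[Section~2.2]{bcr1998}, membership in it is determined by the signs of finitely many polynomials, which depend only on $n$. Let $g$ be the sum of their degrees.

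Now fix $q$ and the $\pi_i$, and let $Z$ be the resulting slice in the $(z,c)$ plane. By Sard's theorem, each vertical section of $Z$ has measure zero, so $Z$ has empty interior. Let $P$ be the product of those defining polynomials that do not vanish identically on this plane. Near a point where $P\ne0$ all the signs are constant, so such a point cannot lie in $Z$. Thus $P$ vanishes on $Z$, which proves the claim.

\emph{Step 2: the distribution.} Build a piecewise linear ladder, starting with $u=1$ on $[0,\gamma]$. A \emph{step} with count $k\ge2$ and size $\lambda>1$ adds a tier on which $u$ is affine and
\[
u_j=\lambda u_{j-1},\qquad r_j=\kappa\,r_{j-1},\qquad\kappa=\frac{k\lambda+k-2}{(k-2)\lambda+k}>1 .
\]
Given $r_{j-1}$, this $r_j$ is the unique solution of
\begin{equation}\label{eq:step}
u_jr_j-u_{j-1}r_{j-1}=k\,(r_j-r_{j-1})\,\frac{u_{j-1}+u_j}2 .
\end{equation}
So $ru$ rises by $k$ times the mass of the tier. As $\lambda$ ranges over $(1,\infty)$, this mass takes every positive value. The elasticity $ru'/u$ equals $((k-2)\lambda+k)/2\ge k-1$ at the start of the tier and $(k+(k-2)/\lambda)/2\le k-1$ at its end. Steps with nondecreasing counts therefore keep $u$ convex.

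For each count $2\le k<K$ with $\mu_k>0$, in increasing order, take one step of mass $\mu_k$. Then take $m=(g+1)^2$ steps with count $K$ and a common size $\lambda$. Choose $\lambda$ so that these $m$ steps have total mass at most $\mu_K$ and $\log\kappa/\log\lambda$ is irrational. The first condition holds for all $\lambda$ near $1$. For the second, the ratio is real analytic and positive on $(1,\infty)$, and it tends to zero as $\lambda\to\infty$ because $K\ge3$. So it is not constant on any interval.

By \eqref{eq:step}, the second inequality in \eqref{eq:key} binds at every breakpoint. By Lemma~\ref{lem:linear}, the resulting distribution $G$ belongs to $\G$.

\emph{Step 3: $G\notin\G_n$.} Suppose a public segmentation with $n$ firms produces $G$. By the equality case of Lemma~\ref{lem:dev}, in almost every segment each $u_j$ is tight, and all buyers in the last $m$ tiers have count $K$. The segments' functions $\tilde R$ are concave, and their average is affine on each $[u_{j-1},u_j]$. So almost all of them are affine on each of these intervals.

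Number the breakpoints of the last $m$ tiers $l=0,\dots,m$. Choose a segment with the properties above and with $\tilde R(u_0)>0$. This is possible because the average of $\tilde R(u_0)$ is positive. In this segment, tightness says that the consumers who pay at least $1/u_l$ hold $u_l\tilde R(u_l)$ quotes. Since $\tilde R$ is affine, the mass of buyers in tier $l$ is $(\tilde R(u_l)-\tilde R(u_{l-1}))(u_{l-1}+u_l)/2$. The numbers $\tilde R(u_l)$ therefore satisfy \eqref{eq:step} with $k=K$, so $\tilde R(u_l)=\kappa^l\tilde R(u_0)$. Moreover,
\[
c(u_l)-c(u_{l-1})=\Bigl(1-\frac1K\Bigr)\bigl(u_l\tilde R(u_l)-u_{l-1}\tilde R(u_{l-1})\bigr).
\]
Hence $u_l=u_0\lambda^l$ and $c(u_l)=A(\lambda\kappa)^l+A'$ for constants $A>0$ and $A'$.

By Step~1 and an affine change of coordinates, there are coefficients $\alpha_{st}$, not all zero, such that
\[
\sum_{s,t=0}^{g}\alpha_{st}\bigl(\lambda^{s+t}\kappa^t\bigr)^l=0\qquad\text{for }l=0,\dots,m .
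\]
The $m$ numbers $\lambda^{s+t}\kappa^t$ are distinct, because $\log\kappa/\log\lambda$ is irrational. Their Vandermonde matrix is invertible, so every $\alpha_{st}$ is zero. This contradiction completes part~(i).

\paragraph{Part (ii)} The sets $\G_n$ increase with $n$, so it suffices to approximate $G\in\G$ by elements of their union. After mixing $G$ with a small weight on $H_{\pb}$, we may assume $\pi>\gamma$. By Lemma~\ref{lem:concave}, $u$ is convex, equals one on $[0,R(1)]$, and is strictly increasing afterward. By \eqref{eq:key}, $R(1)\le\gamma$.

Fix $\pi'\in(\gamma,\pi)$ and $\varepsilon\in(0,1)$. Take a grid on $[R(1),\pi']$ that contains $\gamma$ and has mesh at most $\delta$. Let $\tilde u$ equal one on $[0,R(1)]$ and interpolate $u$ linearly on the grid. At every grid point $r$,
\[
0\le\int_0^r(\tilde u-u)\le\tfrac12\delta\,\bigl(u(r)-1\bigr).
\]
Write $\hat r=\varepsilon\gamma+(1-\varepsilon)r$. Define $\hat u=1$ on $[0,\varepsilon\gamma]$ and $\hat u(\hat r)=\tilde u(r)$. This is a convex, piecewise linear ladder. Its first tier is the interval where $\hat u=1$, and its positive breakpoints are the images of the grid points, including $\gamma$.

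At such a breakpoint, $\min\{\hat r,\gamma\}=\varepsilon\gamma+(1-\varepsilon)\min\{r,\gamma\}$. The function $\hat y$ of the new ladder thus satisfies
\[
0\le\hat y(\hat r)\le(1-\varepsilon)\,y(r)+\tfrac12\delta\,\bigl(u(r)-1\bigr).
\]
For small $\delta$ this is at most $1-\gamma$, because $u(r)\le u(\pi')<\infty$. Since $\Lambda$ is convex and $K$-Lipschitz with $\Lambda(0)=0$, inequality \eqref{eq:key} for $G$ gives
\[
\min\{\hat r,\gamma\}+\Lambda(\hat y(\hat r))\le\varepsilon\gamma+(1-\varepsilon)\,r\,u(r)+\tfrac12K\delta\,\bigl(u(r)-1\bigr).
\]
If $K\delta\le2\varepsilon\gamma$, the right side is at most $\hat r\,u(r)=\hat r\,\hat u(\hat r)$. So Lemma~\ref{lem:linear} applies. The resulting distributions converge weakly to $G$ as $\delta\to0$, then $\varepsilon\to0$, and then $\pi'\uparrow\pi$. \qed

\subsection*{Proof of Proposition~\ref{prop:net}}

The upper bound is Lemma~\ref{lem:bounds}. Let $\pb=\sqrt{\gamma(2-\gamma)}$ and $b=(\pb-\gamma)/2$, so that $b^2=\gamma(1-\pb)/2$.

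\emph{A segment on a path.} Take firms $f_1,f_2,f_3,f_4$, distinct except that $f_1=f_4$ is allowed. Give each of $f_1$ and $f_4$ a mass $\gamma/2$ of captives. Put mass $b$ on each of $\{f_1,f_2\}$ and $\{f_3,f_4\}$, and mass $1-\pb$ on $\{f_2,f_3\}$. Firms $f_1$ and $f_4$ offer $1$. Firms $f_2$ and $f_3$ each offer at least $1/z$ with probability
\[
Q(z)=\min\Bigl\{1,\ \frac{b(z-1)}{1-\pb}\Bigr\}.
\]
At an offer $1/z<1$, each middle firm sells $b+(1-\pb)Q(z)\le bz$, with equality on its support. At the offer $1$ it sells at most $b$. Each end firm sells $\gamma/2+bQ(z)\le z\gamma/2$ at the offer $1/z$, with equality at $z=1$. If $f_1=f_4$, add the two inequalities. So these strategies are an equilibrium, and profit is $\gamma+2b=\pb$.

\emph{Averaging paths.} Draw the ordered pair $(f_2,f_3)$ with probability $q(\{f_2,f_3\})/(2(1-\gamma))$. For each firm $i$, divide a circle into arcs, one for each rival $j$, with lengths proportional to $q(\{i,j\})$. No arc exceeds half the circle, so opposite points almost surely belong to different rivals. On the circle of $f_2$, draw a uniform point from the arc of $f_3$, and let $f_1$ be the owner of the opposite point. Choose $f_4$ in the same way on the circle of $f_3$. Then $f_1,f_4\notin\{f_2,f_3\}$.

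Given $f_2$, the drawn point is uniform on the circle, and so is its opposite. The same holds for $f_3$. Each of the three links is therefore distributed as the consideration set of a random contested consumer, in random order. In particular, each end firm is firm $i$ with probability proportional to the mass of $i$'s contested consumers. Because captive-to-reach ratios are equal, this is also proportional to the mass of $i$'s captives. The segments thus average to $q$. \qed

\end{document}
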